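# The Rademacher Complexity of Co-Regularization with Learned Views

Claude

*Autonomous unpublished manuscript*

## Abstract

Co-regularization shrinks a hypothesis class by requiring predictors from different views to agree. When the data come as a single list of $d$ features, the views must be chosen as well, and the learner works with a union of exponentially many co-regularized classes. Rosenberg and Bartlett computed the Rademacher complexity of one such class and asked whether their expression can guide the choice of views. We answer this question for additive kernels, with no independence assumption. With two views, or with three views screened by their expression, the union can be as complex as the unconstrained class although each of its members is small. Our main result is that, with three views and one change to the expression, the entire union obeys a bound of the same form as a single class, up to logarithmic factors. We then give an algorithm that competes with the best three-way split at excess risk of order $r\log(d/r)/\ell$, for $d$ scalar features, $\ell$ labels, and views coupled through effectively $r$ dimensions. This rate is minimax optimal. The corresponding rate for two views is $d/\ell$, even when $r=1$. Finally, we show that under exact agreement a random split achieves no more than unsupervised feature selection, up to a logarithmic factor.

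## 1 Introduction

A multi-view learner looks for one predictor in each of several classes, and discards the combinations that disagree on unlabeled data. Few data sets arrive with their views marked. In practice the features are split at random [5, 16, 18], or a split is found by a search that uses the labels [6, 8]. A search can find much better views, but it can also overfit. There are exponentially many splits, and a union bound over them costs order $d$ labels. That is enough to fit a linear predictor with no views at all.

Most of the theory takes the views as given. This holds for co-training under conditional independence [4], for regression by canonical correlations [13], and for co-regularized least squares (CoRLS) [19]. Rosenberg and Bartlett [18] removed the need for probabilistic assumptions in the analysis of CoRLS by expressing its Rademacher complexity through the two kernel matrices. Sindhwani and Rosenberg [20] identified the underlying kernel and obtained localized bounds. Wang and Zhou [21] draw consequences for view splitting from a graph analysis of co-training. None of these results bounds the cost of searching over splits. The compatibility framework of [2] allows such a search, but leaves the size of the resulting class to be computed. Three views are known to identify latent variables [1, 14, 15], given a conditional independence model and the grouping of the features. Jaffe et al. [11] recover an unknown grouping under a latent tree model. We assume no latent model, and in our setting the split need not be identifiable.

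Let $K$ be the sum of the kernel matrices of a view and its complement, and let $D$ be their difference. When agreement is enforced exactly on the sample, the complexity found in [18] is proportional to $U$, where
$$U^2=\operatorname{tr}K-\operatorname{tr}(DK^{-1}D).$$
That paper ends by asking whether its expression can guide the choice of views. We show that a small value of $U$ does not protect a search from overfitting, with two views or with three. The quantity
$$V^2=\operatorname{tr}K-\operatorname{tr}(DK^{-1/2}DK^{-1/2})$$
does protect it, provided there are three views. Theorem 2 bounds the complexity of the union over *all* three-way splits with small $V$. Theorems 3 and 4 give the optimal number of labels.

The proof represents predictors in coordinates given by the square root of the covariance. Outside any one view, these coordinates can be reconstructed from a few features of that view. Every coordinate lies outside two of three views, so the median of three reconstructions is accurate everywhere. Computing this median does not require knowing the split.

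Section 2 defines the classes. We state the results in Section 3, discuss them in Section 4, and prove them in Section 5. Section 6 treats random splits.

## 2 Co-Regularization with Learned Views

We are given kernels $k_1,\dots,k_d$ on $\mathcal X$, which we call features, with separable reproducing kernel Hilbert spaces (RKHSs) $\mathcal F_j$. A feature is *scalar* if $k_j(x,x')=\phi_j(x)\phi_j(x')$. A *view* is a set $S\subseteq[d]$, and $\mathcal F_S$ is the RKHS of $\sum_{j\in S}k_j$.

Fix a distribution $P$ on $\mathcal X$, a norm bound $B>0$, and a tolerance $\varepsilon\ge0$. For disjoint views $S_1,\dots,S_m$, the co-regularized class in constrained form is
$$\mathcal J(S_1,\dots,S_m)=\Big\{\frac1m\sum_{a=1}^m f_a:\ \|f_a\|_{\mathcal F_{S_a}}\le B,\ \ \|f_a-f_b\|_P\le\varepsilon\ \text{ for all }a,b\Big\},$$
where $\|\cdot\|_P$ is the norm of $L^2(P)$.

Suppose that a label-free score $W(S)$ is used to screen views, and that the labels then choose among the views that pass. The class being searched is
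$$\mathcal J_m[W\le v]=\bigcup\big\{\mathcal J(S_1,\dots,S_m):\ S_a\text{ disjoint},\ W(S_a)\le v\text{ for all }a\big\}.$$

### 2.1 Notation and Preliminaries

Let $\mathcal H=\bigoplus_j\mathcal F_j$, let $\phi(x)=(k_j(x,\cdot))_{j\le d}$, and write $f_w=\langle w,\phi(\cdot)\rangle$. Let $P_S$ project onto the summands in $S$. The ball of radius $B$ in $\mathcal F_S$ consists of the $f_w$ with $w=P_Sw$ and $\|w\|\le B$. We assume $\|\phi(x)\|\le R$ and put $\Sigma=E_P[\phi\otimes\phi]$. The letters $c,C$ denote positive universal constants, and negative powers of singular matrices are taken on their range.

If an operator $N$ has singular values $s_i$, its *soft rank* at level $\tau>0$ is
$$\operatorname{rk}_\tau N=\sum_i\frac{s_i^2}{s_i^2+\tau^2}\le\min\Big\{\operatorname{rank}N,\ \frac{\|N\|_{\rm HS}^2}{\tau^2}\Big\},$$
where HS denotes the Hilbert–Schmidt norm. Mirsky's inequality for singular values gives
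$$\big|\sqrt{\operatorname{rk}_\tau N}-\sqrt{\operatorname{rk}_\tau N'}\big|\le\|N-N'\|_{\rm HS}/\tau.\tag{1}$$
If self-adjoint operators $A,A'$ have orthonormal eigenbases and $g$ is $L$-Lipschitz on their spectra, then
$$\|g(A)-g(A')\|_{\rm HS}\le L\|A-A'\|_{\rm HS}.\tag{2}$$
To see this, compare matrix entries taken between the two eigenbases.

## 3 Results

### 3.1 Scoring a View

For a sample $x_1,\dots,x_n$, let $K_S$ be the kernel matrix of the view $S$. Put $K=K_S+K_{S^c}$ and $D=K_S-K_{S^c}$, and define $U(S)$ and $V(S)$ by the formulas of Section 1.

Theorem 3 of [18], with unit norm penalties and with this sample serving as both labeled and unlabeled data, gives the squared complexity coefficient $\operatorname{tr}K-\lambda\operatorname{tr}(D(I+\lambda K)^{-1}D)$. Its limit as $\lambda\to\infty$ is $U(S)^2$.

For fast rates we need a localized, population version of $V$. For $\varepsilon>0$, put $\gamma=\varepsilon^2/B^2$ and define the *coupling dimension*
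$$\kappa(S)=\operatorname{rk}_{\sqrt\gamma}\big(P_{S^c}(\Sigma+\gamma I)^{1/2}P_S\big).$$
It vanishes when $P_{S^c}\Sigma P_S=0$, however rich the view and its complement may be.

### 3.2 Setup for the Theorems

With independent uniform signs $\sigma_i$, the empirical Rademacher complexity is
$$\hat R_n(\mathcal J)=E\sup_{f\in\mathcal J}\Big|\frac2n\sum_{i=1}^n\sigma_if(x_i)\Big|.$$
In Theorems 1 and 2, $P$ is the empirical distribution of the sample. For comparison, the unconstrained ball of radius $B$ has complexity at most $2B\sqrt{\operatorname{tr}K}/n$.

In Theorems 3 and 4, we observe $\ell$ independent labeled examples with $X\sim P$ and $|Y|\le1$, and $u$ further independent points from $P$. We write $\eta(x)=E[Y\mid X=x]$. We use two published results, both valid for every such distribution.

* **Linear regression** [9]. For each $s$-dimensional space $L$ of functions, there is an estimator with $E\|\hat f-\eta\|_P^2\le\inf_{f\in L}\|f-\eta\|_P^2+Cs/\ell$.
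* **Aggregation** [12]. For any fixed $g_1,\dots,g_N:\mathcal X\to[-1,1]$, there is an estimator in their convex hull with $E\|\hat f-\eta\|_P^2\le\min_i\|g_i-\eta\|_P^2+C(\log N)/\ell$.

### 3.3 Theorems

We begin with the two ways in which a search can fail.

**Theorem 1.** *Take $B=1$ and $\varepsilon=0$. For arbitrarily large $d$, each of the following holds for some sample and some $d$ scalar features with $\operatorname{tr}K\ge d/3$.*

*(a) Every view has $U(S)\le V(S)\le1$, and yet $\hat R_n(\mathcal J_2[V\le1])\ge c\sqrt{\operatorname{tr}K}/n$.*

*(b) $\hat R_n(\mathcal J_3[U\le2])\ge c\sqrt{\operatorname{tr}K}/n$.*

In both cases each class in the union has complexity $O(1/n)$, by [18]. The next theorem is our main result. It holds for arbitrary kernel matrices.

**Theorem 2.** *For all features, all samples, and all $B,\varepsilon,v$,*
$$\hat R_n(\mathcal J_3[V\le v])\le C\,\frac{Bv}{n}\log^{3/2}(2dn)+C\varepsilon\sqrt{\frac{\operatorname{rank}K}{n}}.$$

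The statistical version measures performance against the best predictor in the union.

**Theorem 3.** *Let $0<\varepsilon\le1$ and let $r\ge1$ be an integer. Suppose $u\ge C(RB/\varepsilon)^4\log(2/\varepsilon)$, and put $p=\min\{\dim\mathcal H,\,du\}$. There is an algorithm, given $B,\varepsilon,r$ but no views, such that for every distribution*
$$E\|\hat f-\eta\|_P^2\le\Big(\inf_{f\in\mathcal J_3[\kappa\le r]}\|f-\eta\|_P+10\varepsilon\Big)^2+C\,\frac{r\log(2+p/r)}{\ell}.$$

For scalar features $p\le d$. For fixed $r$, the algorithm uses polynomially many arithmetic operations. Its rate is optimal, and it has no two-view counterpart.

**Theorem 4.** *Take $R=1$, $B=\sqrt{2d}$, and any $\varepsilon>0$. In each case below there are $d$ scalar features and a marginal $P$, known to the learner, for which the following holds.*

*(a) For even $d$, every estimator has $E\|\hat f-\eta\|_P^2\ge c\min\{1,d/\ell\}$ for some $\eta\in\mathcal J_2[\kappa\le1]$.*

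*(b) For $d\ge48r$, every estimator has $E\|\hat f-\eta\|_P^2\ge c\min\{1,r\log(2+d/r)/\ell\}$ for some $\eta\in\mathcal J_3[\kappa\le r]$.*

Both upper bounds follow from a statement about an arbitrary matrix.

**Theorem 5.** *Let $M$ be a real $p\times p$ matrix, and let $m\ge1$ and $1\le r\le p$ be integers. There is a list $\mathcal L$ of at most $(emp/r)^{4mr}$ subspaces of $\mathbb R^p$, each of dimension at most $2mr$, that depends only on $M,m,r$ and has the following property.*

*Let $S_a,O_a\subseteq[p]$ for $a\le m$, with every coordinate belonging to more than $m/2$ of the sets $O_a$. Suppose $\operatorname{rk}_\tau(P_{O_a}MP_{S_a})\le r$ for all $a$. Then for all $w_a$ supported on $S_a$ and all $y\in\mathbb R^p$,*
$$\min_{L\in\mathcal L}\operatorname{dist}(y,L)^2\le\sum_{a=1}^m\Big(\|P_{O_a}(Mw_a-y)\|+\sqrt2\,\tau\|w_a\|\Big)^2.$$

For three disjoint views we take $O_a=S_a^c$. If the blocks have rank at most $r$, we may let $\tau\to0$, because the list does not depend on $\tau$.

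## 4 Discussion

### 4.1 How the Two Expressions Differ

Choose an orthonormal basis for the span of the data in each $\mathcal F_j$. This gives $p\le dn$ coordinates and an $n\times p$ feature matrix $\Phi$ with $K_S=\Phi P_S\Phi^\top$. Let $H$ project onto its row space.

**Proposition 1.** *We have*
$$U(S)=2\|\Phi P_S(I-H)\|_{\rm HS},\qquad V(S)=2\|P_{S^c}(\Phi^\top\Phi)^{1/2}P_S\|_{\rm HS}.$$
*Moreover $U(S)\le V(S)$, with equality when $K_S$ and $K_{S^c}$ commute.*

*Proof.* Put $T=2P_S-I$ and $M=(\Phi^\top\Phi)^{1/2}$. Then $D=\Phi T\Phi^\top$, $H=\Phi^\top K^{-1}\Phi$, and $M=\Phi^\top K^{-1/2}\Phi$. Hence
$$U^2=\|\Phi T(I-H)\|_{\rm HS}^2,\qquad V^2=\operatorname{tr}M^2-\operatorname{tr}(TMTM).$$
The first formula follows from $\Phi(I-H)=0$, and the second by writing $M$ in blocks. In an eigenbasis of the range of $K$, with eigenvalues $\mu_i$,
$$V^2-U^2=\frac12\sum_{i,j}D_{ij}^2\big(\mu_i^{-1/2}-\mu_j^{-1/2}\big)^2.$$
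This is nonnegative, and it vanishes when $D$ commutes with $K$. □

The formula for $V^2$ is, up to normalization, the skew information of Wigner and Yanase [22]. It is also a cut function of a fixed weighted graph on the features:
$$V(S)^2=4\sum_{i\in S,\ j\notin S}\operatorname{tr}\big(K^{-1/2}K_{\{i\}}K^{-1/2}K_{\{j\}}\big).$$
A search procedure can therefore compute the weights once and penalize the cut.

### 4.2 When the Coupling Dimension Is Small

**Proposition 2.** *For every view, $\kappa(S)\le\|P_{S^c}\Sigma^{1/2}P_S\|_{\rm HS}^2/\gamma$. If $P_{S^c}\Sigma P_S$ has rank at most $r_0$, then*
$$\kappa(S)\le1+r_0\lceil\log_2(2+RB/\varepsilon)\rceil^2.$$

*Proof.* Put $M=(\Sigma+\gamma I)^{1/2}$, $N=P_{S^c}MP_S$, and $T=2P_S-I$. Apply (2) to $\Sigma^{1/2}$ and $T\Sigma^{1/2}T$ with $g(x)=\sqrt{x^2+\gamma}$. This gives
$$\|N\|_{\rm HS}\le\|P_{S^c}\Sigma^{1/2}P_S\|_{\rm HS}\le R,$$
which proves the first claim.

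The second uses the standard argument for matrices of low displacement rank [3]. Rescale so that $\gamma=1$, and put $t_0=\lceil\log_2(2+RB/\varepsilon)\rceil$. The diagonal blocks $M_1,M_2$ of $M$, on $S^c$ and $S$, have spectra in $[1,2^{t_0}]$. The operator $M_1N+NM_2$ is the off-diagonal block of $\Sigma$, so it has rank at most $r_0$. For $g_t(x)=(x-t)/(x+t)$,
$$N-g_t(M_1)Ng_t(M_2)=2t(M_1+t)^{-1}(M_1N+NM_2)(M_2+t)^{-1}.$$
Thus replacing $N$ by $g_t(M_1)Ng_t(M_2)$ changes it by rank at most $r_0$. It also preserves the rank bound on $M_1N+NM_2$.

Make this replacement for $t=1,2,4,\dots,2^{t_0-1}$. The product of these $g_t$ is at most $1/3$ in absolute value on $[1,2^{t_0}]$, so the Hilbert–Schmidt norm falls by a factor of at least $9$. It starts below $2^{t_0}$, so after $t_0$ such sweeps it is at most $1$. Hence $N$ is within Hilbert–Schmidt distance $1$ of an operator of rank at most $r_0t_0^2$. □

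The rank condition holds, for example, if the view and its complement are independent given a latent variable with $r_0$ values. Theorem 3 itself needs no such variable.

Under exact agreement, one can use the dimension of the two-view class itself. For scalar features, let $\langle S\rangle$ be the span of $\{\phi_j:j\in S\}$ in $L^2(P)$, and put $G(S)=\langle S\rangle\cap\langle S^c\rangle$.

**Proposition 3.** *For $1\le r\le d$, there are at most $(3ed/r)^{12r}$ spaces of dimension at most $6r$ whose union contains $\langle S_1\rangle\cap\langle S_2\rangle\cap\langle S_3\rangle$ for all disjoint views with $\max_a\dim G(S_a)\le r$.*

*Proof.* Let $M$ project onto $(\ker\Sigma)^\perp$, and write $\rho(S)=\dim\langle S\rangle$. The kernel of $P_{S^c}MP_S$ on $\mathbb R^S$ is
$$(\mathbb R^S\cap\ker M)\oplus(\mathbb R^S\cap\operatorname{ran}M).$$
The summands have dimensions $|S|-\rho(S)$ and $\rho([d])-\rho(S^c)$. So the block has rank $\rho(S)+\rho(S^c)-\rho([d])=\dim G(S)$. If $f=f_{w_a}$ in $L^2(P)$ for all $a$, the vectors $Mw_a$ equal a common $y$, and $f=f_y$. Apply Theorem 5 and let $\tau\to0$. □

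Thus a bound on the *dimension* of the classes in [18] survives a three-way search, although a bound on their Rademacher complexity does not.

### 4.3 Overlapping Views and Interactions

The proofs of Theorems 2 and 3 apply to $m$ overlapping views, with constants depending on $m$, whenever each feature belongs to fewer than half of them. Theorem 1(a) shows that exactly half is too many.

More views also allow nonadditive predictors. Let $\phi$ list the $p$ monomials of degree at most $q$ in the raw variables, and take $m=2q+1$ disjoint sets of variables. Let $S_a$ contain the monomials that use only set $a$, and let $O_a$ contain those that avoid it. Each monomial belongs to at least $q+1$ of the $O_a$.

Suppose $\operatorname{rk}_\tau(P_{O_a}\Sigma P_{S_a})\le r$ for $\tau=R\varepsilon/B$. Let the $w_a$ satisfy the norm and agreement constraints, with average $w$. Then $\|\Sigma(w_a-w)\|\le R\varepsilon$. Theorem 5 with $M=\Sigma$ gives a point $z$ in a listed subspace with $\|z-\Sigma w\|\le\Delta:=3\sqrt m\,R\varepsilon$. For $t=\Delta/B$,
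$$\|f_{(\Sigma+tI)^{-1}z}-f_w\|_P\le\frac{\Delta}{2\sqrt t}+\frac{B\sqrt t}{2}=\sqrt{B\Delta}.$$
So one list again serves all splits, with the weaker squared approximation error $3\sqrt m\,RB\varepsilon$.

## 5 Proofs

### 5.1 Proof of Theorem 5

#### 5.1.1 Replacing a View by a Few Coordinates

The following lemma is a consequence of a known identity for determinantal sampling (see [7]). We include the proof.

**Lemma 1.** *For every matrix $N$, vector $w$, and $\tau>0$, there is an $\alpha$, supported on at most $2\operatorname{rk}_\tau N$ nonzero columns of $N$, with $\|N\alpha-Nw\|\le\sqrt2\,\tau\|w\|$.*

*Proof.* We may assume $\tau=1$, $N\ne0$, and $w\ne0$. Let $N_J$ consist of the columns in $J$. By the Cauchy–Binet formula,
$$\sum_J\det(N_J^\top N_J)=\det(I+NN^\top).$$
Draw $J$ with probability proportional to its summand. Differentiating $\log\det(I+tNN^\top)$ at $t=1$ gives $E|J|=\operatorname{rk}_1N$.

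Appending the column $b=Nw$ multiplies each Gram determinant by $\operatorname{dist}(b,\operatorname{ran}N_J)^2$. Therefore
$$E\operatorname{dist}(b,\operatorname{ran}N_J)^2=\frac{\det(I+NN^\top+bb^\top)}{\det(I+NN^\top)}-1=b^\top(I+NN^\top)^{-1}b\le\|w\|^2.$$
So some $J$ of positive probability satisfies
$$\frac{|J|}{\operatorname{rk}_1N}+\frac{\operatorname{dist}(b,\operatorname{ran}N_J)^2}{\|w\|^2}\le2.\qquad\square$$

#### 5.1.2 Taking the Median

Apply Lemma 1 to each $P_{O_a}MP_{S_a}$. We obtain vectors $\alpha_a$, each supported on at most $2r$ coordinates of $S_a$, with
$$\|P_{O_a}(M\alpha_a-y)\|\le\|P_{O_a}(Mw_a-y)\|+\sqrt2\,\tau\|w_a\|.\tag{3}$$
Let $z_j$ be the $\lceil m/2\rceil$-th smallest of $(M\alpha_1)_j,\dots,(M\alpha_m)_j$. Any interval containing more than half of these numbers contains $z_j$. Hence
$$|z_j-y_j|^2\le\sum_{a:\ j\in O_a}|(M\alpha_a-y)_j|^2.$$
Summing over $j$ and using (3), we see that $\|z-y\|^2$ is at most the bound in the theorem. The map $(\alpha_1,\dots,\alpha_m)\mapsto z$ does not involve the sets $S_a$ or $O_a$.

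#### 5.1.3 Counting the Subspaces

Put $s=\min\{2r,p\}$. There are at most $(ep/s)^{sm}$ ways to choose $m$ supports of size $s$. Fix one choice, so that $(\alpha_a)_a$ ranges over $\mathbb R^{sm}$.

The nontrivial equations $(M\alpha_a)_j=(M\alpha_b)_j$ define at most $pm^2$ hyperplanes. They divide $\mathbb R^{sm}$ into at most
$$\sum_{i\le sm}\binom{pm^2}{i}\le(epm/s)^{sm}$$
open cells, whose closures cover the space. On the closure of a cell, each coordinate's $m$ values have a fixed weak ordering, so $z$ agrees with a linear map. Let $\mathcal L$ consist of the ranges of all these maps. Each has dimension at most $sm\le2mr$, and
$$|\mathcal L|\le(epm/s)^{2sm}\le(epm/r)^{4mr}.\qquad\square$$

### 5.2 Proof of Theorem 2

Projecting each block of a weight vector onto the span of the data preserves its support and its sample values, and cannot increase its norm. We may therefore use the matrix $\Phi$ of Section 4.1. Write $\Phi=QM$, where $M=(\Phi^\top\Phi)^{1/2}$ and $Q$ is a partial isometry with the same range as $K$.

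A member of the class has sample values $Qy$, where $y=M(w_1+w_2+w_3)/3$. The agreement constraint and Proposition 1 give
$$\|Mw_a-y\|\le\varepsilon\sqrt n,\qquad\|P_{S_a^c}MP_{S_a}\|_{\rm HS}\le v/2.$$
Every coordinate is outside at least two views, so
$$2\|y\|^2\le\sum_a\|P_{S_a^c}y\|^2\le3(Bv/2+\varepsilon\sqrt n)^2.$$
Thus $\|y\|\le2\max\{Bv,\varepsilon\sqrt n\}$. If $Bv\le\varepsilon\sqrt n$, the theorem follows from $E\|Q^\top\sigma\|\le\sqrt{\operatorname{rank}K}$.

Otherwise, put $\delta_0=\max\{\varepsilon\sqrt n,\,Bv/\sqrt n\}$ and consider $\delta\in[\delta_0,Bv]$. Apply Theorem 5 with
$$m=3,\qquad\tau=\delta/B,\qquad r=\min\{p,\lceil(Bv/\delta)^2\rceil\}.$$
Every $y$ is within $\sqrt3(1+\sqrt2)\delta\le5\delta$ of a listed subspace. In each subspace, the ball of radius $2Bv$ has a $\delta$-net of size at most $(5\sqrt n)^{6r}$. So the vectors $y$ have a $6\delta$-cover whose size $N_\delta$ satisfies
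$$\log N_\delta\le C(Bv/\delta)^2\log(2dn).$$

Now chain through these covers at the scales $\delta=2^{-i}Bv\ge\delta_0$, starting from the origin. The links at scale $\delta$ have norm at most $C\delta$, and the logarithm of their number is at most $C(Bv/\delta)^2\log(2dn)$. By the sub-Gaussian maximal inequality, each scale contributes at most $CBv\sqrt{\log(2dn)}$ to $E\sup_y|\langle\sigma,Qy\rangle|$. There are at most $1+\log_2\sqrt n$ scales.

The final remainders have norm at most $12\delta_0$, so they contribute at most
$$12\delta_0\sqrt{\operatorname{rank}K}\le12\varepsilon\sqrt{n\operatorname{rank}K}+12Bv.$$
Multiplying the total by $2/n$ completes the proof. □

### 5.3 Proof of Theorem 3

#### 5.3.1 The Algorithm

Let $\hat\Sigma$ be the empirical second moment of the unlabeled sample, and put $\hat M=(\hat\Sigma+\gamma I)^{1/2}$. Let $\mathcal H_0$ be the direct sum of the spans of the unlabeled data in the spaces $\mathcal F_j$, and let $\Pi$ project onto it. Then $\dim\mathcal H_0\le p$ and $\hat\Sigma=\Pi\hat\Sigma\Pi$, and $\Pi$ commutes with $\hat M$ and with every $P_S$.

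In an orthonormal basis that respects the blocks, form the list $\mathcal L$ of Theorem 5 for $\hat M|_{\mathcal H_0}$, with parameters $m=3$ and $3r$. If $\dim\mathcal H_0<3r$, take $\mathcal L=\{\mathcal H_0\}$ instead. In either case,
$$\log|\mathcal L|\le Cr\log(2+p/r),\qquad\dim L\le18r\quad(L\in\mathcal L).$$

For each $L$, run the linear regression estimator on $\{f_w:w\in\hat M^{-1}L\}$ with half of the labels, and clip its output to $[-1,1]$. Aggregate these predictors with the other half. We may assume $\ell\ge2$, since the theorem is otherwise trivial.

#### 5.3.2 The List Approximates Every Split

We have $E\|\hat\Sigma-\Sigma\|_{\rm HS}\le R^2/\sqrt u$, and changing one point changes this norm by at most $2R^2/u$. By the bounded differences inequality, with probability at least $1-\varepsilon^2$,
$$\|\hat\Sigma-\Sigma\|_{\rm HS}\le\gamma.\tag{4}$$

Assume (4). Take $f_w\in\mathcal J_3[\kappa\le r]$, with views $S_a$ and $w=(w_1+w_2+w_3)/3$. By (2),
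$$\|\hat M-(\Sigma+\gamma I)^{1/2}\|_{\rm HS}\le\sqrt\gamma/2.$$
Then (1) gives
$$\operatorname{rk}_{\sqrt\gamma}(P_{S_a^c}\hat MP_{S_a})\le(\sqrt r+1/2)^2\le3r.$$
The same bound holds on $\mathcal H_0$. Moreover,
$$\|\hat M\Pi(w_a-w)\|^2\le\|f_{w_a}-f_w\|_P^2+2\gamma\|w_a-w\|^2\le9\varepsilon^2.$$
Apply Theorem 5 to the vectors $\Pi w_a$ and $y=\hat M\Pi w$. Some $z$ in some $L\in\mathcal L$ satisfies
$$\|z-y\|\le\sqrt3(3+\sqrt2)\varepsilon\le8\varepsilon.$$

By (4), $\Sigma\preceq\hat M^2$. Consequently
$$\|f_{\hat M^{-1}z}-f_{\Pi w}\|_P\le8\varepsilon,\qquad\|f_{(I-\Pi)w}\|_P\le\sqrt\gamma\,B=\varepsilon.$$
Thus one of the regression spaces contains a function within $9\varepsilon$ of $f_w$.

The list is independent of the labeled sample, and clipping cannot increase the distance to $\eta$. The two results of Section 3.2 therefore bound the conditional risk by
$$(\|f_w-\eta\|_P+9\varepsilon)^2+Cr\log(2+p/r)/\ell.$$
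Failure of (4) adds at most $4\varepsilon^2$, which is absorbed by changing $9$ to $10$. □

### 5.4 Proof of Theorem 1

#### 5.4.1 Two Views

Take $n=d\ge2$ and $\Phi=I-\mathbf1\mathbf1^\top/d$. This matrix is a projection, so $\operatorname{tr}K=d-1$. Proposition 1 gives $V(S)^2=4|S||S^c|/d^2\le1$.

The weights $\mathbf1_S/\sqrt d$ and $-\mathbf1_{S^c}/\sqrt d$ give identical predictions. So the class contains $\Phi\mathbf1_S/\sqrt d$ for every $S$. Choose $S=\{i:\sigma_i=1\}$, and let $\bar\sigma$ be the mean of the signs. Then $\langle\sigma,\Phi\mathbf1_S\rangle=d(1-\bar\sigma^2)/2$, which has expectation $(d-1)/2$. The complexity is therefore at least $(d-1)/(n\sqrt d)$.

#### 5.4.2 Three Views Screened by $U$

Take $d=18t$ features, indexed by $(j,s,a,b)\in[t]\times\{\pm1\}\times[3]\times[3]$. Let $A$ be the $t\times d$ matrix whose corresponding column is
$$s\big(\tfrac23-\mathbf1\{a=b\}\big)e_j.$$
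Let $Z$ be the space of vectors $x$ of the form $x(j,s,a,b)=z(j,s,a)$, where
$$\sum_az(j,s,a)=0,\qquad z(j,1,a)+z(j,-1,a)=\zeta_a,$$
and $\zeta_a$ does not depend on $j$. Since $\sum_b(\frac23-\mathbf1\{a=b\})=1$, the matrix $A$ vanishes on $Z$.

Let $\Pi_Z$ project onto $Z$, and use the sample of $n=19t$ points with feature matrix
$$\Phi=\begin{pmatrix}A\\ \delta(I-\Pi_Z)\end{pmatrix},\qquad\delta^2=\frac1{54t}.$$
Then $\ker\Phi=Z$. Since $\|A\|_{\rm HS}^2=6t$, we have $6t\le\operatorname{tr}K\le7t$.

Each $\theta\in\{\pm1\}^t$ defines a partition into three views,
$$S_i=\{(j,\theta_j,i,b):j\in[t],\,b\in[3]\}\ \cup\ \{(j,-\theta_j,a,i):j\in[t],\,a\in[3]\}.$$
For $x\in Z$,
$$(AP_{S_i}x)_j=\theta_jz(j,\theta_j,i)-\theta_j\sum_az(j,-\theta_j,a)\big(\tfrac23-\mathbf1\{a=i\}\big)=\theta_j\zeta_i.$$
Also $\|x\|^2=3\sum z(j,s,a)^2\ge\frac32t\zeta_i^2$. So $AP_{S_i}\Pi_Z$ has rank at most one and squared norm at most $2/3$. By Proposition 1,
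$$U(S_i)^2\le4\big(\tfrac23+18t\delta^2\big)=4.$$
All these partitions therefore pass the screen.

Let $w_i$ be the indicator of $\{(j,\theta_j,i,b):j,b\}$, divided by $\sqrt{3t}$. It is a unit vector supported on $S_i$. The differences $w_i-w_{i'}$ lie in $Z$, so the three predictors agree exactly. Their first $t$ sample values are $Aw_i=\theta/\sqrt{3t}$.

Choose $\theta$ to match the first $t$ Rademacher signs. The remaining signs are independent of this choice and contribute zero in expectation. The complexity is thus at least $2\sqrt{t/3}/n\ge c\sqrt{\operatorname{tr}K}/n$. □

### 5.5 Proof of Theorem 4

In both parts $Y\in\{\pm1\}$, and $|\eta|=\beta\le1$ everywhere. The divergence of a label from a fair sign is at most $\beta^2$. Since $P$ is fixed, the data carry at most $\ell\beta^2$ nats of information about any random choice of $\eta$. If that choice has independent components, their individual informations sum to at most this amount.

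**(a)** Let $P$ be uniform on the $d$ points of Section 5.4.1. The matrix $(\Sigma+\gamma I)^{1/2}$ is a combination of $I$ and $\mathbf1\mathbf1^\top$, so $\kappa(S)\le1$ for every $S$.

Pair the coordinates, and let independent fair signs $\theta_1,\dots,\theta_{d/2}$ select one member of each pair to form $S$. Put $\eta=2\beta\Phi\mathbf1_S$. This function takes the values $\pm\beta$, and it has norm at most $\sqrt{2d}$ in both $\mathcal F_S$ and $\mathcal F_{S^c}$.

Let $\mu_i$ be the posterior mean of $\theta_i$. Pinsker's inequality gives $\sum_iE\mu_i^2\le2\ell\beta^2$. The Bayes risk is therefore
$$\frac{2\beta^2}{d}\sum_i(1-E\mu_i^2)\ge\beta^2\Big(1-\frac{4\ell\beta^2}{d}\Big).$$
Take $\beta^2=\min\{1,d/(8\ell)\}$.

**(b)** Put $t=\lfloor d/(3r)\rfloor\ge16$, and let $X=(I,\xi)$ be uniform on $[r]\times\{\pm1\}^t$. Use three copies of each feature $\mathbf1\{I=i\}\xi_j/\sqrt{3t}$, and pad with zero features. Draw $j_1,\dots,j_r$ independently and uniformly from $[t]$, and put $\eta(X)=\beta\xi_{j_I}$.

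Let $S_1$ and $S_2$ contain the first and second copies of the $r$ selected features, and let $S_3$ contain everything else. Each view represents $\eta$ with norm at most $\sqrt{3tr}\le B$. The matrix $(\Sigma+\gamma I)^{1/2}$ is block diagonal over the triples of copies. Each view cuts $r$ triples, each with a cross block of rank at most one, so $\kappa(S_a)\le r$.

Take $\beta^2=\min\{1,r\log t/(4\ell)\}$. By Fano's inequality, the average error probability in estimating the $j_i$ is at least
$$1-\frac{\ell\beta^2/r+\log2}{\log t}\ge\frac12.$$
On $\{I=i\}$, distinct candidates have squared $L^2(P)$ distance $2\beta^2/r$. If the candidate nearest to $\hat f$ there is wrong, that event contributes at least $\beta^2/(2r)$ to the loss. The risk is therefore at least $\beta^2/4$. □

## 6 Random Splits

The experiments in [5, 18] avoid a search by splitting the features at random. We show what this can achieve for scalar features under exact agreement. Let $S$ contain each feature independently with probability $1/2$. With $G(S)$ as in Section 4.2, let $\nu=E\dim G(S)$.

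**Theorem 6.** *There is a set of at most $24\nu\log_2(2d)$ features, determined by $P$, whose span contains every function $f$ with $\Pr(f\in G(S))\ge1/d$.*

*Proof.* Let $S_\pi$ contain each feature independently with probability $\pi$, and put
$$h_j(\pi)=\Pr\big(\phi_j\in\langle S_\pi\setminus\{j\}\rangle\big),\qquad F=\{j:h_j(3/4)\ge(2d)^{-3}\}.$$

Let $S'$ be an independent copy of $S$. The union of $S$ with $S'$, and its union with the complement of $S'$, are each distributed as $S_{3/4}$. The probability that some feature outside $F$ is spanned by the other features of one of these unions is at most $1/(4d^2)$. On the other hand, $f\in G(S)\cap G(S')$ with probability at least $1/d^2$. Fix an outcome on which the second event occurs and the first does not.

Write $f$ as a combination of features in $S$, and let $j$ have a nonzero coefficient. Either $S'$ or its complement omits $j$, and both span $f$. Subtracting the two representations expresses $\phi_j$ through the other features of one of the unions. Hence $j\in F$, and so $f\in\langle F\rangle$.

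It remains to bound the size of a basis $F_0\subseteq F$ of $\langle F\rangle$. For increasing events, $h_j(\pi^\theta)\ge h_j(\pi)^\theta$ whenever $0<\theta\le1$ [10, Theorem 2.38]. Take $\theta=1/(3\log_2(2d))$ and $\pi_0=1-(3/4)^\theta\ge\theta/4$. Then $h_j(1-\pi_0)\ge1/2$ for $j\in F$.

Each $j\in F_0$ therefore has $\phi_j\in G(S_{\pi_0})$ with probability at least $\pi_0/2$. The function $g(\pi)=E\dim\langle S_\pi\rangle$ is concave, since $g'=\sum_j(1-h_j)$. Thus
$$\frac{\pi_0|F_0|}{2}\le E\dim G(S_{\pi_0})=g(\pi_0)+g(1-\pi_0)-g(1)\le2g(1/2)-g(1)=\nu.\qquad\square$$

The logarithm is necessary. Take $\lfloor\log_2d\rfloor$ features whose only relation is that they sum to zero, and set the others to zero. Then $\nu\le1$, while each nonzero feature lies in $G(S)$ with probability at least $1/d$.

A search can do much more than select features. Take three groups of $d/3$ features whose three sums coincide, with no other relations. The common sum cannot be written with fewer than $d/3$ features, and $\nu\le2$. By Theorem 6, a random split almost always misses it when $d$ is large. Proposition 3 places it in one of polynomially many spaces of dimension at most six.

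## 7 Conclusions

We have bounded the complexity of co-regularization when the views are themselves learned. A search over two-way splits can forfeit the whole benefit of agreement, and so can a search over three-way splits screened by the expression of [18]. Three views screened by $V$ cost only logarithmic factors over $V$, and the localized score $\kappa$ gives the minimax label rate.

Several questions remain. The score $\kappa$ can exceed the dimension needed when the split is known, so our optimality statement is a minimax one and does not hold distribution by distribution. We have not optimized the unlabeled sample size or the power of the logarithm in Theorem 2. The algorithm takes time exponential in $r$, and the problem contains sparse regression, as one sees by making three copies of every feature. Finally, our argument uses $2q+1$ views for interactions of order $q$, and we do not know whether three suffice under the same kind of hypothesis.
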